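# Counting latent variables via algebraic geometry: when functional causal structures have a finite catalogue of equality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional causal structure expresses the observed variables as fixed functions of independent latent variables with unknown distributions. Its equality constraints define an algebraic variety. We ask whether a given set of observed variables admits only finitely many such varieties when the number of latent variables is unrestricted. We show that, with $k$ joint outcomes, there are infinitely many varieties of dimension $d$ if and only if $5\le d\le k-2$. The catalogue of equality constraints is therefore finite for up to six outcomes and infinite from seven on. For two binary observed variables it has eighteen members, all of which occur in the catalogue of Lee and Spekkens. For three binary observed variables we exhibit, for every $n$, a quadratic constraint that $n$ latent bits can enforce and that fewer latent variables cannot, whatever their cardinalities.

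## 1 Introduction

Much of causal inference rests on equality constraints, of which conditional independence is the most familiar. If the data satisfy a polynomial equation exactly, then either the underlying structure enforces that equation or its parameters have been finely tuned [2, 3]. It is therefore useful to know which equations a causal hypothesis can enforce.

When the hypothesis is a directed acyclic graph with unrestricted latent variables, a given set of discrete observed variables admits only finitely many distinct models [4]. Lee and Spekkens [1] studied a finer kind of hypothesis, the *functional causal structure*, which also specifies how each observed variable depends on its parents. They derived feasibility tests for two binary observed variables and at most four latent bits, and suggested that further latent bits might yield nothing new. Their table contains a wide range of inequalities, but only three nonlinear equations, which define the surfaces they call *fans*.

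In the present work we ask whether this scarcity of equations is a general phenomenon. Suppose that the observed variables have $k$ joint outcomes, and allow any number of finite-valued latent variables. Do only finitely many systems of equality constraints arise?

We first show that the answer is negative for $k\ge7$. Toss $n$ independent coins of arbitrary biases and record only the pattern of runs, lumping together all patterns with more than three runs. The seven resulting probabilities obey a quadratic equation in which $n$ appears as a coefficient.

We then show that no smaller example exists, whether size is measured by the number of outcomes or by the dimension of the model. This is the main part of the work. Every variety of dimension at most four that arises from a functional causal structure already arises from one with a bounded number of latent bits. Along the way we prove that, for two binary observed variables, the equality constraints found in [1] are the only ones.

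Finally, we consider the identification of the number of latent variables. The coefficient in our quadratic equation turns out to be quantized. Any structure that holds it constant holds it at a positive integer, and has at least that many latent variables.

## 2 Setting up the problem

Consider the structure $A=\lambda$, $B=\nu$, where $\lambda$ and $\nu$ are independent latent bits. Whatever their biases, the distribution of $(A,B)$ satisfies
$$p_{00}p_{11}=p_{01}p_{10}.$$
This equation and its two images under permutations of the four outcomes define the three fans.

In general, let $\Omega$ be the set of joint outcomes of the observed variables, and put $k=|\Omega|$. Direct influences between observed variables can be removed by substitution [1, Sec. 4.1]. A *structure* is therefore a function
$$f:X_1\times\dots\times X_m\to\Omega,$$
where $X_i$ is the finite set of values of the $i$th latent variable. Write $[u]\in\mathbb C^\Omega$ for the point distribution on $u$. If the latent variables have distributions $q=(q_1,\dots,q_m)$, the observed distribution is
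$$P(q)=\sum_x q_1(x_1)\cdots q_m(x_m)\,[f(x)],$$
and we denote its coordinates by $P_u$.

A distribution is *feasible* if it equals $P(q)$ for some strictly positive $q$. An *equality constraint* is a polynomial that vanishes on all feasible distributions. The common zero set $V(f)\subseteq\mathbb C^\Omega$ of the equality constraints is the *variety of $f$*.

We shall use three elementary facts.

**(V1)** The strictly positive parameters are Zariski dense among the complex parameters with $\sum_a q_i(a)=1$. Hence $V(f)$ is the closure of the image of that whole affine space, and is irreducible. Restricting latent variables to subsets of their values gives a structure whose variety lies in $V(f)$.

**(V2)** $V(f)$ contains $[u]$ for every value $u$ of $f$, and lies in the affine span of these points. If $f$ takes $s$ values, the affine span of $V(f)$ thus has dimension $s-1$.

**(V3)** A latent variable with values $0,\dots,r$ can be replaced by $r$ latent bits without changing the feasible distributions. Its value is read off as the position of the first bit equal to 1, or as 0 if there is none. This is the reduction of [1, Sec. 4.2].

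A structure is *binary* if all its latent variables are bits. In that case $q_i$ denotes the probability that $x_i=0$, and $\bar q_i=1-q_i$. The map $P$ is then affine in each $q_i$ separately. A *face* of a binary structure is obtained by fixing some of its bits, and a *facet* by fixing exactly one.

## 3 Deriving an infinite family of equality constraints

Think of $n$ latent bits as a row of coins, with $\mathsf H=0$ and $\mathsf T=1$. Collapse each run of equal letters to a single letter, so that $\mathsf{HHTTTH}$ becomes $\mathsf{HTH}$. Report the resulting word if it has at most three letters, and report $*$ otherwise. This defines the *run structure* $R_n$, with outcomes
$$\mathsf H,\quad \mathsf T,\quad \mathsf{HT},\quad \mathsf{TH},\quad \mathsf{HTH},\quad \mathsf{THT},\quad *.$$
These can be encoded in three binary observed variables.

For $n=2$ only the first four outcomes occur, and we recover a fan, $p_{\mathsf{HT}}p_{\mathsf{TH}}=p_{\mathsf H}p_{\mathsf T}$. To see how this equation changes with $n$, define
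$$\mathcal N(p)=1+\frac{p_{\mathsf{HT}}\,p_{\mathsf{TH}}-p_{\mathsf H}\,p_{\mathsf{THT}}-p_{\mathsf T}\,p_{\mathsf{HTH}}}{p_{\mathsf H}\,p_{\mathsf T}}.$$

**Theorem 3.1.** *Every feasible distribution of $R_n$ satisfies $\mathcal N(p)=n$. In particular, the varieties $V(R_n)$ are pairwise distinct. For $n\ge5$, $V(R_n)$ is the five-dimensional quadric defined by normalization and*
$$p_{\mathsf{HT}}\,p_{\mathsf{TH}}=(n-1)\,p_{\mathsf H}\,p_{\mathsf T}+p_{\mathsf H}\,p_{\mathsf{THT}}+p_{\mathsf T}\,p_{\mathsf{HTH}}.\tag{1}$$

*Proof.* Put $z_0=1$ and $z_j=\prod_{i\le j}\bar q_i/q_i$. Summing over the positions at which runs end gives
$$\frac{P_{\mathsf{TH}}}{P_{\mathsf H}}=\sum_j z_j,\qquad
\frac{P_{\mathsf{HT}}}{P_{\mathsf T}}=\sum_j \frac1{z_j},\qquad
\frac{P_{\mathsf{HTH}}}{P_{\mathsf H}}=\sum_{i<j}\frac{z_j}{z_i},\qquad
\frac{P_{\mathsf{THT}}}{P_{\mathsf T}}=\sum_{i<j}\frac{z_i}{z_j},$$
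where all indices run from $1$ to $n-1$. In the product of the first two sums, the diagonal terms contribute $n-1$ and the remaining terms make up the last two sums. This is Eq. (1), which says that $\mathcal N=n$.

Now let $n\ge5$. Give $z_j$ a positive weight $w_j$, with
$$w_1>w_3>w_4>\dots>w_{n-1}>w_2,\qquad w_n>w_{n-1}.$$
Consider the first three sums above, together with $P_{\mathsf T}/P_{\mathsf H}=z_n$ and $1/P_{\mathsf H}=\prod_{j=1}^n(1+z_j/z_{j-1})$. Each of these five Laurent polynomials has a unique monomial of greatest weight, namely
$$z_1,\qquad \frac1{z_2},\qquad \frac{z_3}{z_2},\qquad z_n,\qquad \frac{z_1z_3z_n}{z_2z_{n-1}}.$$
These monomials are multiplicatively independent because $n-1\ge4$. Distinct products of powers of the five functions therefore have distinct leading monomials, so the functions are algebraically independent. Thus $\dim V(R_n)\ge5$. The quadric (1) has rank six, so it is irreducible and must equal $V(R_n)$. ∎

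## 4 Characterizing the varieties of low dimension

By (V3), it suffices in this section to consider binary structures. We call $q\in\mathbb C^n$ *general* if it lies outside a suitable proper algebraic subset, and we write $\partial_i=\partial/\partial q_i$.

### 4.1 Leaves

If one bias is varied while the others are held fixed, the observed distribution moves along a line. We shall study what is swept out when several biases are varied.

Let $I$ be a set of latent bits. Its *rank* is the dimension of the span of the vectors $\partial_iP(q)$, $i\in I$, for general $q$. Equivalently, it is the rank of these vectors over the field $\mathbb C(q)$. The *leaf* $W_I(q)$ is the Zariski closure of
$$\{P(q'):\ q'_j=q_j\text{ for all }j\notin I\}.$$
For general $q$, the leaf is irreducible and its dimension is the rank of $I$. It follows that
$$J\subseteq I\ \text{ and }\ \operatorname{rank}J=\operatorname{rank}I\quad\Longrightarrow\quad W_J(q)=W_I(q)\ \text{ for general }q.\tag{2}$$
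The leaf of the set of all bits is $V(f)$.

The affine span of $W_I(q)$ is generated by the points obtained by setting the biases in $I$ to 0 or 1, so its dimension is the same for all general $q$. We call $I$ *linear* if its general leaf is an affine subspace, and *nonlinear* otherwise. We call a set of rank $r$ *uniform* if each of its $r$-element subsets has rank $r$.

**Lemma 4.1.1.** *A set of rank at most one is linear. A nonlinear set of rank two is the union of two linear sets, and its general leaf is the surface $\zeta=\xi\eta$ in suitable affine coordinates on a three-dimensional space.*

*Proof.* By (2), the general leaf of a set of rank at most one is a point or a line.

Let $I$ be nonlinear of rank two, and choose $\{i,j\}\subseteq I$ of rank two. By (2), the general leaf is parametrized by
$$P(q)+\xi\,\partial_iP+\eta\,\partial_jP+\xi\eta\,\partial_i\partial_jP .$$
The leaf is not a plane, so the three derivatives are independent. This gives the stated surface.

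The surface contains just two lines through $P(q)$. For each $l\in I$, the vector $\partial_lP$ is therefore a multiple of $\partial_iP$ or of $\partial_jP$. The parameter space is irreducible, so one of these alternatives holds for all general $q$. Hence $I$ is the union of two sets of rank one. ∎

**Lemma 4.1.2.** *Let $I$ have rank $r\ge2$, and suppose that its uniform subsets of rank $r$ have at most $N$ elements. Then $I$ is a union of at most $\binom N{r-1}$ sets of rank $r-1$.*

*Proof.* Take a maximal uniform subset $U$ of rank $r$. By maximality, each $\partial_iP$ with $i\in I$ lies in the $\mathbb C(q)$-span of the vectors indexed by some $r-1$ elements of $U$. ∎

### 4.2 Catalogue for two binary observed variables

**Theorem 4.2.1.** *Let $f$ be a binary structure taking at most four values, and suppose that $V(f)$ is not the affine span of the corresponding point distributions. Then $f$ takes four values, and these can be labelled by pairs of bits so that $f=(A,B)$, where $A$ and $B$ depend on disjoint sets of latent bits. In particular, $V(f)$ is a fan.*

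*Proof.* Let $f$ take $s$ values. By Lemma 4.1.1 and (V2), we have $2\le\dim V(f)\le s-2$. So $s=4$ and $V(f)$ is a surface $\zeta=\xi\eta$.

The polynomial $\zeta\circ P=(\xi\circ P)(\eta\circ P)$ has degree at most one in each $q_i$. Its two factors therefore involve disjoint sets of variables. Neither factor is constant, so each takes at least two values on $\{0,1\}^n$, and all pairs of these values occur.

A point of the surface is determined by $(\xi,\eta)$, so these pairs correspond bijectively to the four values of $f$. Each factor thus takes exactly two values, and the factors define $A$ and $B$. The irreducible surface $V(f)$ lies in the independence surface of $A$ and $B$, and so equals it. ∎

It follows that two binary observed variables admit exactly eighteen varieties, however many latent variables are allowed.

| Dimension | Variety | Number |
|---|---|---|
| 0 | vertex of the tetrahedron | 4 |
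| 1 | line spanned by an edge | 6 |
| 2 | plane spanned by three vertices | 4 |
| 2 | fan | 3 |
| 3 | whole space | 1 |

Each is the Zariski closure of a class listed in [1].

### 4.3 Threefolds

By a *smooth quadric threefold* we mean a quadric hypersurface in a four-dimensional affine space whose projective closure is smooth. Such a quadric contains no plane.

**Lemma 4.3.1.** *The general leaf of a nonlinear uniform set of rank three with at least seven elements is a smooth quadric threefold.*

**Lemma 4.3.2.** *The variety of a structure is never a smooth quadric threefold.*

The proofs are given in Appendices A and B. We use the two lemmas in the following combination.

**Lemma 4.3.3.** *If $\dim V(f)\le3$, then every set of latent bits of $f$ is a union of at most 30 linear sets.*

*Proof.* By Lemma 4.1.1, we need only consider a nonlinear set $I$ of rank three. By (2), every subset of $I$ of rank three has general leaf $V(f)$ and is nonlinear. By Lemmas 4.3.1 and 4.3.2, the uniform ones have at most six elements. Lemma 4.1.2 now covers $I$ by at most $\binom62=15$ subsets of rank two, and each of these is a union of at most two linear sets. ∎

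### 4.4 Sufficiency of a bounded number of latent bits

**Theorem 4.4.1.** *There is an absolute constant $n_0$ with the following property. If $f$ is a structure on any set of outcomes and $\dim V(f)\le4$, then $V(f)$ is the variety of a structure with at most $n_0$ latent bits.*

*Proof.* Write $V=V(f)$, and choose $f$ to have the fewest bits among the binary structures with this variety. Put $N=2701$.

*Step 1: every facet has a variety of dimension at most three.* By (V1) and minimality, the variety of a facet is a proper subvariety of the irreducible variety $V$.

*Step 2: every linear set has at most four elements.* Let $I$ be linear of rank $r$, so that $r\le4$. Choose $r+1$ assignments to the bits in $I$ whose associated points span the general leaf. Replace the bits in $I$ by one latent variable ranging over these assignments. As its parameters vary, it sweeps out the same general leaves, so the variety is unchanged. By (V3), this variable can in turn be replaced by $r$ bits. Minimality gives $|I|\le r$.

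*Step 3: every nonlinear uniform set of rank three or four has at most $N$ elements.* Suppose that $U$ is a larger such set, and let $l\in U$. If $P^0$ and $P^1$ are the maps associated with the facets $x_l=0$ and $x_l=1$, then
$$P=q_lP^0+\bar q_lP^1 .$$

By Step 1 and Lemma 4.3.3, in each of these facets $U\setminus\{l\}$ is a union of at most 30 linear sets. We have $|U\setminus\{l\}|>3\cdot30^2$. Hence some four-element set $J$ lies in two sets $I_0,I_1\subseteq U\setminus\{l\}$, where $I_t$ is linear for the facet $x_l=t$.

For general $q$, let $L_t$ be the leaf of $I_t$ in that facet. It is an affine subspace contained in $W_U(q)$. Since $U$ is uniform, $J$ has the same rank as $U$, and (2) gives
$$W_U(q)=W_J(q)\subseteq q_lL_0+\bar q_lL_1.\tag{3}$$
The right-hand side is an affine subspace of dimension at most $\dim L_0+\dim L_1$.

Suppose first that $U$ has rank three. By Lemma 4.3.1, $W_U(q)$ contains no plane, so $L_0$ and $L_1$ have dimension at most one. Then (3) places a threefold inside a plane, which is impossible.

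Suppose next that $U$ has rank four, so that $W_U(q)=V$. As $V$ is not an affine subspace, its span has dimension at least five, and $f$ takes at least six values. By (3), one of the $L_t$ has dimension at least three. By Step 1, this $L_t$ is the entire variety of its facet, and by (V2) that facet takes exactly four values.

The bit $l\in U$ was arbitrary. So for every $l\in U$ there is a $t_l$ such that the facet $x_l=t_l$ takes only four values. Fix six values of $f$. Each of these facets omits at least two of the six. There are 15 pairs and $|U|>45$, so some pair $\{u,v\}$ is omitted for all $l$ in a four-element set $K\subseteq U$.

The outcomes $u$ and $v$ can therefore occur only when $x_l\ne t_l$ for all $l\in K$. Consequently
$$P_u=M\,G_u,\qquad P_v=M\,G_v,$$
where $M$ is the probability of that event, and $G_u,G_v$ are nonzero polynomials that do not involve the biases in $K$. For general $q$, the leaf $W_K(q)$ then lies in the hyperplane
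$$G_v(q)\,p_u=G_u(q)\,p_v,$$
which does not contain $[u]$. But $W_K(q)=V$ by (2), and $[u]\in V$ by (V2). This contradiction completes Step 3.

*Step 4: counting.* By (2), a subset of full rank in a nonlinear set is nonlinear. Step 3 and Lemmas 4.1.1 and 4.1.2 therefore show that every set of rank at most three is a union of at most $N^2$ linear sets. Applying Step 3 and Lemma 4.1.2 once more, the set of all bits is a union of at most $\binom N3N^2$ linear sets. By Step 2, there are at most $4\binom N3N^2<N^5$ bits, so we may take $n_0=N^5$. ∎

### 4.5 The threshold

We can now answer the question posed in the introduction.

**Theorem 4.5.1.** *The structures on a set of $k$ outcomes have infinitely many distinct varieties of dimension $d$ if and only if $5\le d\le k-2$. In particular, the total number of varieties is finite if and only if $k\le6$.*

*Proof.* For $d\le4$, finiteness follows from Theorem 4.4.1, since there are finitely many structures with at most $n_0$ bits. The only variety with $d\ge k-1$ is the whole space $\sum_up_u=1$.

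Let $5\le d\le k-2$, and start from $R_n$ with $n\ge5$. Add a latent bit that, when equal to 1, overrides the output with a new outcome. This replaces the variety by the cone over it from the new vertex, and so raises the dimension by one. It leaves $\mathcal N$ unchanged, because $\mathcal N$ is homogeneous of degree zero.

After $d-5$ such steps, we have a variety of dimension $d$ that uses $d+2\le k$ outcomes and on which $\mathcal N=n$. Different $n$ give different varieties. ∎

## 5 Identification of the number of latent variables

If the structure is known to be one of the $R_n$, Theorem 3.1 identifies $n$. We now show that $\mathcal N$ carries information about the number of latent variables even when nothing is known about the functional dependences.

**Theorem 5.1.** *Let $f$ be any structure on the seven outcomes of Section 3 that takes both of the values $\mathsf H$ and $\mathsf T$. Suppose that it has $m$ latent variables, of arbitrary finite cardinalities. If $\mathcal N$ has a constant value $\nu$ on the feasible distributions, then $\nu\in\{1,\dots,m\}$.*

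*Proof.* Choose latent assignments $x$ and $y$, with $f(x)=\mathsf H$ and $f(y)=\mathsf T$, that differ on a set $D$ of coordinates of least possible size. Restrict the $i$th latent variable to $\{x_i,y_i\}$. The remaining assignments correspond to the subsets $S\subseteq D$, where $S$ records the coordinates that differ from $x$. By the choice of $D$, the value $\mathsf H$ occurs only at $\emptyset$, and $\mathsf T$ occurs only at $D$.

For $i\in D$, let $t_i$ be the odds of $y_i$ against $x_i$. Put $t^S=\prod_{i\in S}t_i$ and $G_u=\sum_{f(S)=u}t^S$. By (V1), Eq. (1) with $\nu$ in place of $n$ holds for the restricted structure. Dividing it by $P_{\mathsf H}^2$ gives the polynomial identity
$$G_{\mathsf{TH}}\,G_{\mathsf{HT}}=(\nu-1)\,t^D+G_{\mathsf{THT}}+t^D\,G_{\mathsf{HTH}}.\tag{4}$$

Neither of the last two terms contains the monomial $t^D$. Comparing its coefficients gives $\nu-1=|\mathcal C|$, where
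$$\mathcal C=\{S\subseteq D:\ f(S)=\mathsf{TH},\ f(D\setminus S)=\mathsf{HT}\}.$$

Let $S,S'\in\mathcal C$. The monomial $t^St^{D\setminus S'}$ has a positive coefficient on the left of (4). Every monomial on the right is either squarefree or divisible by $t^D$. In the first case $S\subseteq S'$, and in the second $S'\subseteq S$. Thus $\mathcal C$ is a chain of nonempty proper subsets of $D$, and $0\le|\mathcal C|\le|D|-1\le m-1$. ∎

By Theorem 3.1, the bound is attained. The least number of latent variables that can enforce $\mathcal N=n$ is exactly $n$.

To turn this into an inference, suppose that the latent distributions are drawn from a prior with a density. A polynomial that is not an equality constraint of $f$ vanishes at $P(q)$ with probability zero, and there are only countably many polynomials with rational coefficients. With probability one, therefore, the following holds: *if $\mathcal N(p)$ is defined and rational at the observed distribution $p$, then it is a positive integer, and there are at least $\mathcal N(p)$ latent variables.* Some assumption against fine-tuning is needed here, since a single seven-valued latent variable can reproduce any one distribution.

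The number of latent variables is also the only source of infinitely many varieties. Fix $m$ and $k$. Applying Carathéodory's theorem to each latent variable in turn, as in [6], shows that every feasible distribution arises with each latent variable supported on at most $k$ values. So $V(f)$ is a finite union of varieties of such restrictions, and by irreducibility it equals one of them. Structures with $m$ latent variables thus yield finitely many varieties, whatever their cardinalities.

## 6 Discussion

### 6.1 Future directions

We have not tried to optimize the constant $n_0$, and our value is far too large for an exhaustive search. A realistic bound might make it possible to list the varieties for five and six outcomes. The latter case covers one binary and one ternary observed variable.

For seven or more outcomes, a catalogue would have to consist of families. The degrees remain bounded. By (2), a variety of dimension $d$ is a leaf of $d$ bits, hence a linear projection of the Segre variety $(\mathbb P^1)^d$, and so has degree at most $d!$. What remains open is which coefficients can occur. Theorems 3.1 and 5.1 settle this for one pencil of quadrics.

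Our results concern equality constraints and exact distributions. They do not address the inequalities in the feasibility tests of [1], nor the number of samples needed to test Eq. (1).

### 6.2 Relevance to post-selected data

Theorem 4.4.1 depends on every trial being recorded. If trials with the outcome $*$ are discarded, then by Theorem 3.1 the run structures give infinitely many four-dimensional quadrics on six outcomes. Finiteness therefore fails under selection, even in dimension four. The proof breaks down in particular at (3), because after selection the relative weight of the two facets depends on the biases of the other bits.

### 6.3 Related work

The framework, the reduction to latent bits and the three fans are taken from [1]. The use of algebraic geometry to find equality constraints for a given graph and given latent cardinalities goes back to Geiger and Meek [9] and to Garcia, Stillman and Sturmfels [10].

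For graphs with unrestricted latent variables, Evans showed that finitely many marginal graphs describe all models on a given set of observed variables [4]. He also showed that, in the discrete case, the nested Markov constraints account for the equality constraints [5]. Rosset, Gisin and Wolfe [6] bounded the latent cardinalities needed in a fixed network. More recently, Ansanelli, Wolfe and Spekkens [7] determined the observational order for three visible variables, and Sachs, Gabriel, Evans and Sjölander [8] derived complete constraints for a class of hidden variable graphs.

In [4–8] the mechanisms are free to vary, so latent variables with the same children can be merged and their number leaves no trace. We know of no earlier result that decides finiteness when the mechanisms are fixed and the number of latent variables is unbounded.

Two of our ingredients have classical counterparts. Identity (1) can also be obtained by expanding the determinant of a product of transfer matrices for the one-dimensional Ising chain. Lemma 4.3.1 belongs to the theory of varieties covered by lines. Mezzetti and Portelli [11] showed that a threefold with finitely many lines through a general point has at most six, and Landsberg [12] extended the bound to $d!$ in dimension $d$. We claim no novelty for that lemma, and include a direct proof to keep the paper self-contained.

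## Appendices

### A Seven lines force a quadric

We here prove Lemma 4.3.1. By (2), we may assume that the set is $\{1,\dots,7\}$. Fix general values for all other biases, and let $W$ be the leaf. In this appendix we abbreviate $P_i=\partial_iP$ and $P_{ij}=\partial_i\partial_jP$. For general $q$, the point $p=P(q)$ is a smooth point of $W$, and any three of $P_1,\dots,P_7$ form a basis of the tangent space $T$.

**The leaf is a hypersurface.** The second fundamental form of $W$ at $p$ is the symmetric bilinear map $\mathrm{II}:T\times T\to\mathbb C^\Omega/T$ with
$$\mathrm{II}(P_i,P_j)=P_{ij}\bmod T.$$
It is nonzero for general $q$, since otherwise $T$ would be constant and $W$ would be an affine subspace.

As $P_{ii}=0$, every scalar component of $\mathrm{II}$ is a quadratic form vanishing at seven points of the projective plane $\mathbb P(T)$, no three of which are collinear. Five such points lie on a unique conic, and that conic is smooth. Hence $\mathrm{II}$ is a nondegenerate scalar form $\beta$ times a single nonzero vector. A smooth conic contains no line, so $\beta(P_i,P_j)\ne0$ for $i\ne j$.

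The space $E=T+\mathbb CP_{ij}$ is therefore four-dimensional, and is the same for all pairs $i\ne j$. Given $l$, choose $j\ne l$. Then $E$ is spanned by $P_1,\dots,P_7$ and $P_{lj}$. The $q_l$-derivatives of these vectors all lie in $E$, that of $P_{lj}$ being zero. So $E$ does not depend on $q$, and $W$ is a hypersurface in $p+E$.

**Two quadric surfaces.** The leaves $S=W_{\{1,2\}}(q)$ and $S'=W_{\{3,4\}}(q)$ are surfaces of the form $\zeta=\xi\eta$. They span hyperplanes $h=0$ and $h'=0$ of $p+E$. The direction spaces of these hyperplanes meet $T$ in the distinct planes $\langle P_1,P_2\rangle$ and $\langle P_3,P_4\rangle$. Thus $h$ and $h'$ belong to a system of local coordinates on $W$ at $p$, and near $p$ we have
$$W\cap\{h=0\}=S,\qquad W\cap\{h'=0\}=S'.$$

Near $p$, the set $W\cap\{h=h'=0\}$ is a smooth curve $C$. Its tangent vector $v$ lies in both planes. By uniformity, $v$ is proportional to neither $P_1$ nor $P_2$, so $\beta(v,v)\ne0$. Hence $C$ is not contained in a line.

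The equations of $S$ and $S'$ restrict to nonzero polynomials of degree at most two on the plane $h=h'=0$. Both vanish on $C$, so they are proportional, and we rescale them to agree. They are then the restrictions of a single polynomial $Q$ of degree at most two on $p+E$. Since $Q$ vanishes on $S\cup S'$, the function
$$\varphi=\frac{Q}{h\,h'}$$
is holomorphic on a neighbourhood of $p$ in $W$.

**The function $\varphi$ is constant.** Let $i\in\{5,6,7\}$, and let $q'$ be close to $q$. Consider the line $\tau\mapsto P(q')+\tau P_i(q')$, which lies in $W$. The vector $P_i(q)$ belongs to neither of the two planes above. So on this line $hh'$ is a polynomial of degree exactly two, with both roots close to $\tau=0$.

The restriction of $Q$ to the line has degree at most two, and the quotient has no pole at these roots. The quotient is therefore constant. This shows that $\partial_i(\varphi\circ P)=0$ near $q$ for $i=5,6,7$. As $P_5,P_6,P_7$ span the tangent space, $\varphi$ equals a constant $\kappa$ near $p$.

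The polynomial $Q-\kappa hh'$ thus vanishes on $W$. It is nonzero, because it restricts to the equation of $S$ on $h=0$. So the nonlinear hypersurface $W$ is a quadric. The rank of a projective quadric exceeds that of its second fundamental form at a smooth point by two. The closure of $W$ therefore has rank five, and is smooth. ∎

### B Exclusion of smooth quadric threefolds

We here prove Lemma 4.3.2. Suppose that $V(f)$ is a smooth quadric threefold. By (V3) we may take $f$ to be binary, and by (V2) it takes five values. Homogenizing by means of $\sum_up_u=1$, write the equation of the quadric as
$$Q=\sum_{\{u,v\}}\gamma_{uv}\,p_up_v .$$
There are no square terms, because every $[u]$ lies on the quadric.

The quadric contains no plane. By (V1) and Theorem 4.2.1, this has two consequences.

**(a)** No face takes exactly three values.

**(b)** A face taking exactly four values is a pair of Boolean functions of disjoint sets of bits. Its values can be put in a cyclic order $u,v,u',v'$ so that flipping one bit either preserves the value or moves it one step round the cycle. On the span of these values, $Q$ is a nonzero multiple of $p_up_{u'}-p_vp_{v'}$.

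**Reduction to a minimal face.** Pass to a minimal face that takes all five values, and choose one of its bits, $x_l$. The two corresponding facets together take five values. By (a) and minimality, one of them takes exactly four, say $x_l=0$. On this facet $f=(A(x_I),B(x_J))$, where $I$ and $J$ partition the remaining bits.

After complementing bits, we may assume that the fifth value $c$ occurs at $x_l=1$, $x_I=0$, $x_J=0$. We may also assume that $A(0)=B(0)=0$. Denote by $o,a,b,w$ the values for which $(A,B)=00,10,01,11$ respectively. By (b), we can scale $Q$ so that $\gamma_{ow}=1$ and $\gamma_{ab}=-1$.

Take a minimal $I'\subseteq I$ such that $A=1$ when exactly the bits in $I'$ equal 1, and define $J'\subseteq J$ in the same way for $B$. Setting the bits outside $I'\cup J'\cup\{l\}$ to zero leaves all five values. By minimality $I'=I$ and $J'=J$, which means that
$$A=\prod_{i\in I}x_i,\qquad B=\prod_{j\in J}x_j .$$

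**The other facets.** Let $i\in I$. The facet $x_i=0$ takes the values $o,b,c$, so by (a) and minimality it takes exactly four. In this facet, single bit flips lead from $o$ to $b$ and from $o$ to $c$. The fourth value is therefore next to $b$ in the cycle. It cannot be $a$, because $\gamma_{ab}\ne0$, so it is $w$.

The two Boolean functions on this facet are thus the indicators of $\{c,w\}$ and $\{b,w\}$. The first depends on $x_l$, so the second does not. Evaluating at $x_l=0$ shows that the second equals $B$. It follows that the first does not depend on $x_J$.

Symmetrically, for $j\in J$, the facet $x_j=0$ has the cycle $o,a,w,c$. On it, the indicator of $\{a,w\}$ equals $A$, and the indicator of $\{c,w\}$ does not depend on $x_I$. By (b), the three cycles we have found determine all ten coefficients:
$$Q=p_op_w-p_ap_b-p_ap_c-p_bp_c .$$

**The contradiction.** At a point with $A=0$, we can reset first $x_J$ and then $x_I$ to zero without changing the indicator of $\{c,w\}$. That indicator therefore equals $x_l$ at such a point. The same holds at a point with $B=0$.

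Since $A=B=1$ determines $x_I$ and $x_J$, we conclude that $f$ is a function of $(A,B,x_l)$. It has the following values, for some $y$.

| $(A,B,x_l)$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $f$ | $o$ | $a$ | $b$ | $c$ | $w$ | $w$ | $w$ | $y$ |

The face $A=1$ takes the values $a,w,y$, and the face $B=1$ takes the values $b,w,y$. By (a), $y=w$.

Finally, choose the biases so that $A$, $B$ and $x_l$ are fair coins. Then $p_o=p_a=p_b=p_c=\tfrac18$ and $p_w=\tfrac12$. This gives $Q=\tfrac1{64}\ne0$ at a point of $V(f)$, a contradiction. ∎
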